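\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mean}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rx}{\varepsilon}
\newcommand{\dev}[1]{[\![#1]\!]}
\newcommand{\osc}[1]{\|#1\|}
\newcommand{\Osc}[1]{\Big\|#1\Big\|}

\begin{document}

\begin{center}
  {\Large\bf An elementary proof of the local stochastic Lipschitz
    condition for high dimensional generalized linear models}
  \\[1em]
  Short title: An elementary proof of LSL \\[1em]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Error bounds for Lasso with a nonconvex loss can be derived from an
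  exponential inequality, due to Chi, for the Taylor remainder of the
  centered empirical loss.  We give a short, self-contained proof of
  this inequality, for expansions of every order and with smaller
  constants.  When random functions are measured by their oscillation,
  one elementary induction over the observations replaces Talagrand's
  concentration inequality, the symmetrization inequality and the
  Ledoux--Talagrand comparison theorem.  The same induction covers
  Gaussian noise.
\end{abstract}

\section{Introduction} \label{sec:intro}
Suppose we observe $N$ independent pairs $(Y_i,Z_i)$, each made up of a
response and a covariate.  Their distributions may differ, so fixed
designs are included.  Given features $h=(h_1,\ldots,h_p)\tp$, losses
$\gamma_i(t,y)$, weights $d_j>0$ and a nonempty set
$D_0\subset\Reals^p$, a Lasso estimator minimizes
$$
\sum_{i\le N}\gamma_i(h(Z_i)\tp v,Y_i)+\lambda|v|_d,
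\qquad |v|_d:=\sum_{j\le p}d_j|v_j|,
$$
over $v\in D_0$.  Write $\dev{X}=X-\mean X$.  To estimate a parameter
$\theta\in D_0$, one wants $\lambda$ to exceed
\begin{align} \label{eq:lsl}
  \sup_{v\in D_0\setminus\{\theta\}}\frac{1}{|v-\theta|_d}
  \Big|\sum_{i\le N}
  \dev{\gamma_i(h(Z_i)\tp v,Y_i)-\gamma_i(h(Z_i)\tp\theta,Y_i)}\Big|
\end{align}
with high probability.  Chi \cite{chi:a} calls a tail bound for
\eqref{eq:lsl} a local stochastic Lipschitz (LSL) condition.  The main
result of that paper, its Theorem 2.1, bounds the remainder in the
Taylor expansion of any order $m$ of the centered loss.  The case $m=1$
gives the LSL condition.

The proof in \cite{chi:a} starts from a calculus lemma on the Lipschitz
constant of the scalar Taylor remainder divided by $t^m$.  It then
applies Talagrand's concentration inequality in the form of Klein and
Rio \cite{klein:rio}, symmetrization, and the comparison theorem of
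Ledoux and Talagrand \cite[Theorem 4.12]{ledoux:talagrand}.  The sequel
\cite{chi:b} follows the same plan for several linear predictors, with
$m=1$ and a fixed design.  Van de Geer \cite{vandegeer} combines
symmetrization, contraction and concentration with peeling.  This
controls \eqref{eq:lsl} with its denominator truncated from below, but
does not address Taylor remainders.  We know of no other proof of the
full theorem.

We shall prove the theorem without the calculus lemma and without those
three probabilistic results.  The main point is to measure a function
$H$ by its oscillation $\sup H+\sup(-H)$ instead of $\sup|H|$.  For the
oscillation, the comparison with a linear function follows from a
one-line identity.  The change costs nothing, because the constants of
\cite{chi:a} already bound the oscillations of the individual summands
and the sum of their second moments.  In particular, there is no need
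for Talagrand's inequality, whose strength is that it requires only
pointwise variances.  Comparison and concentration can then be done
together, one observation at a time.  Finally, the calculus lemma
disappears once the remainder is expressed through an average of the
$m$-th derivative.

Section \ref{sec:lip} states the results and compares the constants with
those of \cite{chi:a}.  Section \ref{sec:proof} contains the proofs.

\subsection{Notation}
For a bounded real function $H$ on a set $T$, the symbol $\osc{H}$
without a subscript always means the oscillation,
$$
\osc{H}=\sup H+\sup(-H)=\sup_{u,v\in T}|H(u)-H(v)|.
$$
It is a seminorm.  The Euclidean norm is $\|\cdot\|_2$.  Expectations of
random functions are taken pointwise.  The vector
$\rx=(\rx_1,\ldots,\rx_N)\tp$ consists of independent uniform signs,
independent of all other variables.  We use the conventions $x^0=1$ and
$0\cdot\infty=0$.

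\subsection{Notes}
From \cite{chi:a} we keep the expansion into $p^m$ monomials, the union
bound over them, and the use of the maximal inequality of
\cite{massart}, whose short proof is included.  The individual steps of
the induction also have known sources.  Identity \eqref{eq:two-point}
underlies the proof of the one-sided contraction inequality by Meir and
Zhang \cite{meir:zhang}; see also \cite{maurer}.  The increments are
handled as in the martingale method of Yurinskii \cite{yurinskii} and
Pinelis and Sakhanenko \cite{pinelis:sakhanenko}; see also
\cite{pinelis}.  Functionals in which future observations are replaced
by random signs are used in online learning \cite{rakhlin}.  The
covariance argument in the Gaussian case is a one-dimensional version of
that in \cite{bobkov}.  Our contribution is to observe that, for the
oscillation, these elementary steps merge into one induction which
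suffices for the whole theorem.

\section{Local stochastic Lipschitz condition} \label{sec:lip}

\subsection{General loss function}
Write $f_i(t)=\gamma_i(t,Y_i)$.  The hypotheses are those of
\cite{chi:a}.

\begin{assumption}[Regularity] \label{a:regular}
  For some integer $m\ge0$, constants $F_m$, $F_{m+1}$ and possibly
  unbounded intervals $(a_i,b_i)$, almost surely every $f_i$ has $m$
  derivatives on $(a_i,b_i)$, and
  $$
  |f_i^{(m)}(t)|\le F_m,\qquad
  |f_i^{(m)}(t)-f_i^{(m)}(t')|\le F_{m+1}|t-t'|,
  \qquad t,t'\in(a_i,b_i).
  $$
\end{assumption}

\begin{assumption}[Boundedness] \label{a:bounded}
  Almost surely, $X_{ij}:=h_j(Z_i)/d_j$ lies in $[-1,1]$ for all
  $i\le N$ and $j\le p$.
\end{assumption}

\begin{assumption}[Parameter Domain] \label{a:domain}
  Almost surely, $h(Z_i)\tp v\in(a_i,b_i)$ for all $v\in D_0$ and
  $i\le N$.
\end{assumption}

Let $V_j=(X_{1j},\ldots,X_{Nj})\tp$, and put
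\begin{gather*}
  R=\sup_{u,v\in D_0}|u-v|_d,\qquad
  \psi=\frac{F_{m+1}}{(m+1)!},\qquad
  \phi=\min\Big(\frac{2F_m}{m!},\,\psi R\Big),\\
  A=2\psi R\,\mean\max_{j\le p}\|V_j\|_2,\qquad
  B=\phi\Big(\max_{j\le p}\sum_{i\le N}\mean X_{ij}^{2m}\Big)^{1/2},
  \qquad C=\frac{\phi}{3}.
\end{gather*}
As in \cite{chi:a}, the expectations appearing in \eqref{eq:taylor}
below are understood to exist.

\begin{theorem} \label{thm:main}
  Let Assumptions \ref{a:regular}--\ref{a:domain} hold and let
  $\theta\in D_0$.  There is a process $\xi$ on $D_0$ such that
  \begin{align} \label{eq:taylor}
    \sum_{i\le N}\dev{f_i(h(Z_i)\tp v)}
    &=\sum_{k=0}^m\frac1{k!}\sum_{i\le N}
    \dev{f_i^{(k)}(h(Z_i)\tp\theta)\,[h(Z_i)\tp(v-\theta)]^k}
    \nonumber\\
    &\qquad+\xi(v)\,|v-\theta|_d^m
  \end{align}
  for all $v\in D_0$, and such that for every $q\in(0,1)$,
  \begin{align} \label{eq:tail}
    \prob\Big\{\sup_{v\in D_0}|\xi(v)|>
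    A\sqrt{2\ln(2p)}+B\sqrt{2\ln(p^m/q)}+C\ln(p^m/q)\Big\}\le q.
  \end{align}
\end{theorem}

This contains Theorem 2.1 of \cite{chi:a}, where $R$ and $\phi$ are the
same as here.  The constant $A$ there is $4$ times ours if $m\le1$, and
$4(m+1)$ times ours if $m\ge2$.  The constant $B$ there has
$\mean\max_j$ in place of $\max_j\mean$, so it is at least as large as
ours.  The constant $C$ there is $8\phi$.  The tensor form of the
expansion given there is \eqref{eq:taylor} rewritten by
$(x\tp y)^k=(x^{\otimes k})\tp y^{\otimes k}$.

For $m=1$ we recover the LSL condition, which is the probabilistic input
to the Lasso error bound in \cite[Section 3]{chi:a}.

\begin{cor} \label{cor:lsl}
  Let Assumptions \ref{a:regular}--\ref{a:domain} hold with $m=1$, and
  let $q,q'\in(0,1)$.  With probability at least $1-q-q'$, the
  coefficient \eqref{eq:lsl} is at most
  $$
  A\sqrt{2\ln(2p)}+B\sqrt{2\ln(p/q)}+C\ln(p/q)+F_1\sqrt{2N\ln(2p/q')}.
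  $$
\end{cor}

\subsection{Gaussian case}
Now let the $Z_i$ be fixed and $Y_i=\mean Y_i-\omega_i$, where the
$\omega_i\sim N(0,\sigma_i^2)$ are independent and
$\sigma_i\le\sigma_0$ for some $\sigma_0>0$.  In this subsection $f_i$
denotes a nonrandom function, and the loss is $(Y_i-f_i(t))^2/2$.  Up to
a term that does not involve $v$, the centered total loss is
$\sum_i\omega_if_i(h(Z_i)\tp v)$.

\begin{theorem} \label{thm:gauss}
  Let Assumptions \ref{a:regular}--\ref{a:domain} hold for these $f_i$,
  and let $\theta\in D_0$.  Then \eqref{eq:taylor} holds with
  $\omega_if_i$ in place of $f_i$, for a process $\xi$ satisfying
  $$
  \prob\Big\{\sup_{v\in D_0}|\xi(v)|>
  \sigma_0\Big(A\sqrt{2\ln(2p)}+B\sqrt{2\ln(p^m/q)}\Big)\Big\}\le q,
  \quad q\in(0,1).
  $$
\end{theorem}

This contains Theorem 2.3 of \cite{chi:a}, in which the second term is
the same and the first is larger by a factor of at least $2\sqrt2$.

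\section{Proofs} \label{sec:proof}

\subsection{Proofs for Section \ref{sec:lip}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
  If $F_{m+1}=0$, or if all $h(Z_i)$ vanish almost surely, the expansion
  holds with $\xi=0$.  Otherwise $R=\infty$ gives $A=\infty$.  So assume
  $R<\infty$.

  Let $\mu$ be the probability measure on $[0,1]$ with density
  $m(1-\tau)^{m-1}$ if $m\ge1$, and the point mass at $1$ if $m=0$.  In
  both cases its mean is $1/(m+1)$, and Taylor's formula reads
  \begin{align} \label{eq:scalar}
    f_i(c+t)-\sum_{k=0}^m\frac{f_i^{(k)}(c)}{k!}t^k
    =\frac{t^m}{m!}\int[f_i^{(m)}(c+\tau t)-f_i^{(m)}(c)]\,\mu(\dd\tau)
  \end{align}
  for $c$, $c+t\in(a_i,b_i)$.  For each of the $p^m$ tuples
  $J=(j_1,\ldots,j_m)$ with entries in $\{1,\ldots,p\}$, let
  $X_{iJ}=X_{ij_1}\cdots X_{ij_m}$, an empty product being $1$.  Define
  on $D_0$
  $$
  g_{iJ}(v)=\frac{X_{iJ}}{m!}\int
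  f_i^{(m)}\big(h(Z_i)\tp[\theta+\tau(v-\theta)]\big)\,\mu(\dd\tau),
  \qquad S_J=\sum_{i\le N}\dev{g_{iJ}}.
  $$
  The argument of $f_i^{(m)}$ lies between two points of $(a_i,b_i)$, so
  $D_0$ need not be convex.

  Put $w_j=d_j(v_j-\theta_j)$ and $w_J=w_{j_1}\cdots w_{j_m}$.  Then
  $[h(Z_i)\tp(v-\theta)]^m=\sum_JX_{iJ}w_J$.  By \eqref{eq:scalar}, the
  remainder in \eqref{eq:taylor} therefore equals
  $\sum_Jw_J[S_J(v)-S_J(\theta)]$.  Since $\sum_J|w_J|=|v-\theta|_d^m$,
  on setting $\xi(\theta)=0$ we obtain
  \begin{align} \label{eq:reduce}
    \sup_{v\in D_0}|\xi(v)|\le\max_J\osc{S_J}.
  \end{align}
  The following lemma, proved in Section \ref{sec:lemmas}, controls the
  right hand side.

  \begin{lemma} \label{lemma:main}
    Let $(g_i,\ell_i)$, $i\le N$, be independent pairs of random
    functions on a countable set $T$, with $\sup|g_i|$ and
    $\sup|\ell_i|$ integrable.  Suppose that almost surely
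    $|g_i(u)-g_i(v)|\le|\ell_i(u)-\ell_i(v)|$ for all $u,v\in T$.  Then,
    with $c_i=\mean\big(e^{\osc{g_i}}-1-\osc{g_i}\big)$,
    $$
    \ln\mean\exp\Osc{\sum_{i\le N}\dev{g_i}}
    \le2\,\mean\Osc{\sum_{i\le N}\rx_i\ell_i}+\sum_{i\le N}c_i.
    $$
  \end{lemma}

  Fix $J$ and let $\ell_i(v)=\psi\,h(Z_i)\tp v$.  As $\mu$ has mean
  $1/(m+1)$, Assumption \ref{a:regular} gives
  \begin{align} \label{eq:g}
    |g_{iJ}(v)|\le|X_{iJ}|\frac{F_m}{m!},\qquad
    |g_{iJ}(u)-g_{iJ}(v)|\le|X_{iJ}|\,|\ell_i(u)-\ell_i(v)|.
  \end{align}
  We have $|X_{iJ}|\le1$ and $\osc{\ell_i}\le\psi R$.  For $m\ge1$, the
  arithmetic-geometric mean inequality gives
  $X_{iJ}^2\le m^{-1}\sum_{r\le m}X_{ij_r}^{2m}$.  Hence, for every
  $m\ge0$,
  \begin{align} \label{eq:B}
    \osc{g_{iJ}}\le\phi|X_{iJ}|\le3C,\qquad
    \sum_{i\le N}\mean\osc{g_{iJ}}^2\le B^2.
  \end{align}

  Next, $\osc{\sum_i\rx_i\ell_i}\le\psi R\max_j|\rx\tp V_j|$.  Average
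  over the signs only.  By Jensen's inequality and
  $\cosh x\le e^{x^2/2}$, for all $t>0$,
  $$
  \mean_\rx\max_{j\le p}|\rx\tp V_j|
  \le\frac1t\ln\sum_{j\le p}2\prod_{i\le N}\cosh(tX_{ij})
  \le\frac{\ln(2p)}{t}+\frac t2\max_{j\le p}\|V_j\|_2^2.
  $$
  Minimizing over $t$ and then averaging over the covariates yields
  \begin{align} \label{eq:A}
    2\,\mean\Osc{\sum_{i\le N}\rx_i\ell_i}\le A\sqrt{2\ln(2p)}=:M.
  \end{align}

  The functions $g_{iJ}$, $\mean g_{iJ}$ and $\ell_i$ are continuous, so
  all oscillations may be taken over a countable dense subset $T$ of
  $D_0$.  By \eqref{eq:g}, Lemma \ref{lemma:main} applies to
  $(tg_{iJ},t\ell_i)$.  Comparing power series shows that
  $e^x-1-x\le x^2/[2(1-x/3)]$ for $0\le x<3$.  Thus \eqref{eq:B} and
  \eqref{eq:A} give
  $$
  \ln\mean e^{t\osc{S_J}}\le tM+\frac{t^2B^2}{2(1-tC)},
  \qquad t>0,\ tC<1.
  $$
  If $B=0$, then $\osc{S_J}=0$ almost surely by \eqref{eq:B}.  Otherwise
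  let $s=\ln(p^m/q)$ and $1/t=C+B/\sqrt{2s}$.  The last fraction is then
  $tB\sqrt{s/2}$, and by Markov's inequality
  $$
  \prob\big\{\osc{S_J}>M+B\sqrt{2s}+Cs\big\}
  \le e^{-t(B\sqrt{s/2}+Cs)}=e^{-s}=q/p^m.
  $$
  Summing over $J$ and using \eqref{eq:reduce} proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lsl}]
  We argue as in \cite{chi:a}.  By \eqref{eq:taylor}, the coefficient is
  at most
  $$
  \sup_{v\in D_0}|\xi(v)|+
  \max_{j\le p}\Big|\sum_{i\le N}\dev{f_i'(h(Z_i)\tp\theta)X_{ij}}\Big|.
  $$
  By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ independent
  variables with values in $[-F_1,F_1]$ differs from its mean by more
  than $F_1\sqrt{2Ns}$ with probability at most $2e^{-s}$.  Take
  $s=\ln(2p/q')$, sum over $j$, and combine with \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
  As before, assume $R<\infty$ and define $g_{iJ}$ and $\ell_i$, which
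  are now nonrandom.  Then \eqref{eq:g} and \eqref{eq:B} hold, and so
  does \eqref{eq:reduce} with $S_J=\sum_i\omega_ig_{iJ}$.  We use a
  variant of Lemma \ref{lemma:main}.

  \begin{lemma} \label{lemma:gauss}
    If in Lemma \ref{lemma:main} each $g_i=\omega_iG_i$, with $G_i$
    nonrandom and bounded and $\omega_i\sim N(0,\sigma_i^2)$, then its
    conclusion also holds with $c_i=\sigma_i^2\osc{G_i}^2/2$.
  \end{lemma}

  Since $\mean e^{x\rx_i\omega_i}\le e^{\sigma_0^2x^2/2}$, the
  computation leading to \eqref{eq:A} gives
  $2\,\mean\osc{\sum_i\rx_i\omega_i\ell_i}\le\sigma_0M$.  Lemma
  \ref{lemma:gauss}, applied to $(t\omega_ig_{iJ},t\omega_i\ell_i)$,
  yields
  $$
  \ln\mean e^{t\osc{S_J}}\le t\sigma_0M+t^2\sigma_0^2B^2/2,\qquad t>0.
  $$
  The case $B=0$ is again trivial.  Otherwise apply Markov's inequality
  with $t=\sqrt{2\ln(p^m/q)}/(\sigma_0B)$ and sum over $J$.
\end{proof}

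\subsection{Proof of Lemmas} \label{sec:lemmas}
\begin{proof}[Proof of Lemma \ref{lemma:main}]
  For bounded functions $H$ and $g$ on $T$, symmetry in $u$ and $v$
  gives
  \begin{align} \label{eq:two-point}
    \sup(H+g)+\sup(H-g)=\sup_{u,v\in T}\{H(u)+H(v)+|g(u)-g(v)|\}.
  \end{align}
  Add the same identity for $-H$.  The left hand sides sum to
  $\osc{H+g}+\osc{H-g}$, which is therefore nondecreasing in the
  increments $|g(u)-g(v)|$.  So for nonrandom $H$, by the triangle
  inequality and Jensen's inequality,
  \begin{align} \label{eq:swap}
    \mean\osc{H+\dev{g_k}}
    &\le\tfrac12\mean\osc{H+2g_k}+\tfrac12\osc{H-2\mean g_k}\nonumber\\
    &\le\tfrac12\mean\big(\osc{H+2g_k}+\osc{H-2g_k}\big)
    \le\mean\osc{H+2\rx_k\ell_k}.
  \end{align}

  Define nonrandom functionals of a bounded function $H$ by
  $$
  \Psi_k(H)=\mean\Osc{H+2\sum_{i>k}\rx_i\ell_i},\qquad0\le k\le N.
  $$
  They satisfy $|\Psi_k(H)-\Psi_k(H')|\le\osc{H-H'}$.  Fix $H$ and
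  $k\ge1$.  Applying \eqref{eq:swap} conditionally on
  $(\rx_i,\ell_i)_{i>k}$ gives
  $\mean\Psi_k(H+\dev{g_k})\le\Psi_{k-1}(H)$.  The variable
  $$
  \Delta=\Psi_k(H+\dev{g_k})-\Psi_k(H-\mean g_k)
  $$
  has $|\Delta|\le\osc{g_k}$, so
  \begin{align} \label{eq:mgf}
    \ln\mean e^{\Delta}\le\mean e^{\Delta}-1
    \le\mean\Delta+\sum_{r\ge2}\frac{\mean\osc{g_k}^r}{r!}
    =\mean\Delta+c_k.
  \end{align}
  Adding the constant $\Psi_k(H-\mean g_k)$ to both ends, we get
  $$
  \ln\mean\exp\Psi_k(H+\dev{g_k})
  \le\mean\Psi_k(H+\dev{g_k})+c_k\le\Psi_{k-1}(H)+c_k.
  $$
  Let $H_k=\sum_{i\le k}\dev{g_i}$.  As $g_k$ is independent of
  $H_{k-1}$, it follows that
  $$
  \mean\exp\Psi_k(H_k)\le e^{c_k}\,\mean\exp\Psi_{k-1}(H_{k-1}).
  $$
  Iterating proves the lemma, because $\Psi_N(H_N)=\osc{H_N}$ and
  $\Psi_0(H_0)=2\,\mean\osc{\sum_i\rx_i\ell_i}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:gauss}]
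  The value of $c_k$ entered only through the bound
  $\ln\mean e^\Delta\le\mean\Delta+c_k$ in \eqref{eq:mgf}.  Now $\Delta$
  is distributed as $\eta(\zeta)$, where $\zeta\sim N(0,1)$ and
  $\eta(x)=\Psi_k(H+x\sigma_kG_k)-\Psi_k(H)$ is Lipschitz with constant
  $K=\sigma_k\osc{G_k}$.  For $t\in[0,1]$ let
  $U(x)=\int_0^xe^{t\eta(y)}\,\dd y$.  Since $|(e^{t\eta})'|\le tKU'$
  almost everywhere,
  $$
  [\eta(x)-\eta(y)][e^{t\eta(x)}-e^{t\eta(y)}]
  \le tK^2(x-y)[U(x)-U(y)].
  $$
  Average over independent standard normal $x$ and $y$, and integrate by
  parts, to get
  $$
  \cov(\Delta,e^{t\Delta})\le tK^2\,\mean[\zeta U(\zeta)]
  =tK^2\,\mean e^{t\Delta}.
  $$
  That is, $\frac{\dd}{\dd t}\ln\mean e^{t\Delta}\le\mean\Delta+tK^2$.
  Integration over $[0,1]$ gives
  $\ln\mean e^\Delta\le\mean\Delta+K^2/2$, as required.
\end{proof}

\end{document}
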